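# The optimal trade-off between size and gap for weight-independent branch-and-check master problems on a single machine with release dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-check algorithms for $1\mid r_j\mid\sum w_jU_j$ use a master problem with one variable per job. We determine how strong such a master can be when it has $M$ linear inequalities, which may depend on the time data but not on the weights. Its gap is the largest factor by which it overestimates the on-time weight. For $2n^2\le M\le 2^{n^{o(1)}}$, the best gap that can be guaranteed on $n$ jobs is
$$(1+o(1))\,\frac{\log n}{\log\log M},$$
whether the master is solved as a linear or as an integer program. The bound is attained by a new explicit family of inequalities, while the relaxation of Sadykov and Wolsey has worst-case gap $\Theta(\log n)$. We also show that, in the worst case, $2^{n^{\Omega(1)}}$ "no-good" cuts and generalized tightening inequalities are needed to reach any fixed factor, whatever propagation is used to derive them.

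## 1 Introduction

We are given a set $N$ of $n$ jobs and one machine. Job $j$ has release date $r_j$, processing time $p_j$, due date $d_j$ and weight $w_j\ge0$. A set of jobs is *feasible* if its members can be run one at a time, without interruption, each between its release date and its due date. The strongly $\mathcal{NP}$-hard problem $1\mid r_j\mid\sum w_jU_j$ amounts to finding a feasible set of maximum weight.

Logic-based Benders decomposition [12, 13] and branch-and-check [20] keep the starting times out of the integer program. A master problem selects jobs, a subproblem checks the selection, and infeasible selections are cut off. Sadykov [18] applied this method to our problem and identified two decisive design choices: the relaxation placed in the master, and the strength of the cuts. He used the interval relaxation of Sadykov and Wolsey [19], "no-good" cuts on small infeasible sets, and cuts derived by edge-finding. He proposed cuts based on stronger propagation as a further direction. The evidence for these choices is computational, and it leaves open how far they can be improved.

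Much is known about other approaches. The time-indexed relaxation has gap at most 2 for the on-time weight [5], and factor $2+\varepsilon$ is achievable in polynomial time [4, 6]. Better factors have recently been obtained for unit weights [2, 7]. These results do not bound the size of a formulation in the job variables alone.

Lower bounds for exact integer formulations without additional variables go back to Jeroslow [14] and Kaibel and Weltge [15]. Approximate linear formulations in the original space were studied for knapsack by Faenza and Sanità [8], and for capacitated facility location by Kolliopoulos and Moysoglou [16]. Tiwary, Verdugo and Wiese [21] gave lower bounds on extended formulations for makespan scheduling. The closest scheduling result is due to Alon, Azar and Berlin [1]: allowing only $k$ preemptions per job loses a factor $\Theta(\log_{k+1}n)$ against unrestricted preemption in the worst case. That result compares two fixed models, whereas we optimize over all systems of inequalities of a given size. We know of no earlier bounds on this optimum.

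Our main contribution is to determine it asymptotically, including the leading constant. For weight-independent masters with one variable per job and $M$ inequalities, where $2n^2\le M\le2^{n^{o(1)}}$, the best worst-case gap is $(1+o(1))\log n/\log\log M$. Thus polynomial size gives $(1+o(1))\log n/\log\log n$, and a bounded gap requires size $2^{n^{\Omega(1)}}$. We also prove that cuts of the kinds used in [18] cannot close the gap quickly, even with arbitrarily strong propagation.

Section 2 defines master problems and states the main theorem. Section 3 proves the lower bounds. Section 4 introduces profile inequalities and proves the upper bound, with one proposition deferred to the Appendix. Section 5 gives further consequences, and Section 6 concludes.

## 2 Master problems of the branch-and-check method

The time data are integers with $r_j\ge0$, $p_j\ge1$ and $r_j+p_j\le d_j$. The *window* of job $j$ is $W_j=(r_j,d_j]$. A *placement* of $j$ is an interval $(t,t+p_j]\subseteq W_j$, with $t$ real. We write $|I|$ for the length of an interval and $x(J)=\sum_{j\in J}x_j$. Logarithms are binary unless a base is shown.

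Let $P$ be the convex hull of the incidence vectors of feasible sets, and let $\mathrm{OPT}(w)=\max_{x\in P}wx$. Subsets of feasible sets are feasible, so $0\le x'\le x\in P$ implies $x'\in P$. An inequality is *valid* if it holds on $P$.

By a *measure* we mean a finite sum of atoms and of masses spread uniformly over bounded intervals. For a measure $\mu$, let $\|\mu\|$ be its total mass, and let
$$c_j(\mu)=\inf\{\mu(I): I\text{ is a placement of }j\}.$$
The placements in a schedule are disjoint, so
$$\sum_{j\in N}c_j(\mu)\,x_j\le\|\mu\| \tag{1}$$
is valid. Taking Lebesgue measure on $(r_i,d_j]$, for $r_i<d_j$, gives the at most $n^2$ inequalities of [19]:
$$\sum_{l\in N}\min\{d_j-r_i,\ p_l,\ (r_l+p_l-r_i)^+,\ (d_j-d_l+p_l)^+\}\,x_l\le d_j-r_i. \tag{2}$$

A *master of size $M$* is a set $Q\subseteq[0,1]^N$ defined by at most $M$ valid inequalities, not counting the bounds on the variables. It may depend on the time data in any way, and need not be efficiently computable. Its *gap* is
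$$\sup_{w\ge0,\ w\ne0}\ \frac{\max\{wx:x\in Q\}}{\mathrm{OPT}(w)}.$$
Its *binary gap* is defined in the same way with $Q\cap\{0,1\}^N$ in place of $Q$.

Let $G(n,M)$ be the supremum, over instances with at most $n$ jobs, of the infimum of the gaps of masters of size $M$. Define $G_{01}(n,M)$ likewise for binary gaps.

**Theorem 1** *For every $\eta>0$ there are $n_0$ and $C$ such that, for all $n\ge n_0$ and $M\ge2n^2$,*
$$(1-\eta)\frac{\log n}{\log\log M}-1\ \le\ G_{01}(n,M)\ \le\ G(n,M)\ \le\ (1+\eta)\frac{\log n}{\log\log M}+C.$$

The middle inequality is immediate. We measure on-time weight because the ratio for late weight is infinite in our examples: the master reports late weight zero, while almost all of the weight is late in every schedule.

## 3 Lower bounds for relaxations and infeasibility cuts

Fix integers $a\ge3$, $s\ge1$ and $h\ge1$. We build a tree of intervals of depth $h$, with root $(0,(2a^3s)^h]$. Each node of depth less than $h$ is treated as follows.

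- It is divided into $as$ equal *blocks*.
- Each block is divided into $a$ equal *segments*.
- Each segment is divided into $2a$ equal intervals, which are children of the node.
- The node carries $(a-2)s$ jobs. Their window is the node, and their processing time is the length of one block.

The number of jobs and all dates are at most $(2a^3s)^h$. Nested windows also underlie the lower bound in [1]. To defeat arbitrary inequalities, we hide the jobs that matter in a random subtree.

A *selection* $\sigma$ chooses one child in every segment of the tree. The root is *active*, and so are the chosen children of active nodes. Let $X(\sigma)$ be the set of jobs of active nodes. Give a job of $X(\sigma)$ at depth $\ell$ the weight $w^\sigma_j=(a-1)(a^2s)^{h-\ell-1}$, and give all other jobs weight zero. Put $\gamma_a=(a-1)(a-2)/a^2$.

**Lemma 1** *For every selection, $w^\sigma(X(\sigma))\ge\gamma_a h\cdot\mathrm{OPT}(w^\sigma)$.*

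**Proof.** There are $(a^2s)^\ell$ active nodes at depth $\ell$, so $w^\sigma(X(\sigma))=\gamma_ah(a^2s)^h$. A placement of a job $j\in X(\sigma)$ contains at least $a-1$ whole segments of its node, and hence at least $w_j^\sigma$ active leaves. There are $(a^2s)^h$ active leaves, so $\mathrm{OPT}(w^\sigma)\le(a^2s)^h$. □

The next proof finds a convex combination of infeasible points inside $P$, as in the hiding set method of [14, 15]. The conditioning step is borrowed from communication complexity [10].

**Lemma 2** *A valid inequality is violated by the incidence vector of $X(\sigma)$ for less than a fraction $2^{-s}$ of all selections.*

**Proof.** Suppose not, and draw $\sigma$ uniformly from the violating selections. Choose a largest set $F$ of segments for which some choice $\rho$ of children satisfies
$$\Pr[\sigma|_F=\rho]\ge a^{-|F|}.$$
The empty set qualifies, so $F$ exists. This probability is at most $2^s(2a)^{-|F|}$, and therefore $|F|\le s$.

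Condition on $\sigma|_F=\rho$. By the maximality of $F$, any prescribed choices in $f$ further segments have conditional probability at most $a^{-f}$. Let $z$ be the conditional mean of the incidence vector of $X(\sigma)$. Then $z$ violates the inequality. For a node $v$, let $f(v)$ count the segments that contain $v$ and are not in $F$. Every job $j$ of $v$ has
$$z_j\le a^{-f(v)}.$$

We now build a random feasible schedule from the top down. Declare the root *open*. At an open node of depth less than $h$, at least $(a-1)s$ blocks have none of their $a$ segments in $F$. Choose $(a-2)s$ of these blocks uniformly, and run the jobs of the node in them. Declare all children in the unused blocks open.

At an open node, a segment in $F$ is never used. Any other segment stays unused with probability at least $1/(a-1)$. Hence $v$ is open with probability at least $a^{-f(v)}$. The mean incidence vector of the schedule thus dominates $z$. So $z\in P$, a contradiction. □

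**Proof of the lower bound in Theorem 1.** Take $s=\lceil\log M\rceil$ and $h=\lfloor\log n/\log(2a^3s)\rfloor$. If $h\ge1$, then by Lemma 2 every master of size $M$ contains the incidence vector of some $X(\sigma)$. Lemma 1 gives $G_{01}(n,M)\ge\gamma_ah$, which is also true for $h=0$. Choose $a$ with $\gamma_a>1-\eta$. The claim follows because $\log(2a^3s)/\log\log M\to1$ as $M\to\infty$. □

A branch-and-check algorithm draws its cuts adaptively from a family that is too large for this union bound. However, a cut obtained by propagation acts only when the jobs that justify it are on time. The following definition captures this.

A *library of width $M$* is a collection of valid inequalities, each with a *trigger* $\Omega\subseteq N$, such that:

- at most $M$ inequalities have the same trigger;
- if a binary $x$ satisfies all inequalities with empty trigger and violates one with trigger $\Omega$, then $x_j=1$ for all $j\in\Omega$.

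**Theorem 2** *Fix an integer $h\ge2$ and reals $\alpha<h$ and $0<\delta<1/h$. For all large $n$ there is an instance, with at most $n$ jobs and all dates at most $n$, that has the following property. For every library of width at most $2^{n^\delta}$ there are weights $w$ such that any $2^{n^\delta}$ inequalities of the library are satisfied by a binary $x$ with $wx>\alpha\,\mathrm{OPT}(w)$.*

**Proof.** Choose $a$ with $(1-2/a)\gamma_ah>\alpha$. Put
$$s=\lfloor n^{1/h}/(2a^3)\rfloor,\qquad t=\lfloor s/(2\log(n+1))\rfloor.$$
For large $n$, at most $2^{n^\delta}(n+1)^t\le2^s$ inequalities have triggers of size at most $t$. They remain valid when their negative coefficients are replaced by zero. By Lemma 2, some $X(\sigma)$ satisfies all the modified inequalities. Every subset of $X(\sigma)$ then satisfies the original ones. Take $w=w^\sigma$.

Now fix any $2^{n^\delta}$ inequalities of the library. Delete each job of $X(\sigma)$ independently with probability $1/a$. By Markov's inequality, with probability at least $1/2$ a fraction at least $1-2/a$ of the weight remains. An inequality with a trigger larger than $t$ is violated with probability at most $(1-1/a)^t$. For large $n$ we have $2^{n^\delta}(1-1/a)^t<1/2$. So some outcome retains this weight and violates nothing, and Lemma 1 finishes the proof. □

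**Remark.** The cuts of [18] form such a library. Give (2), and any other weight-independent initial relaxation of polynomial size, the empty trigger. The "no-good" cut $x(S)\le|S|-1$ has trigger $S$. A generalized tightening inequality is specified by a set $\Omega$, two jobs and an adjusted integral date. By [18, Proposition 2], a binary point satisfying (2) can violate it only if all jobs of $\Omega$ are on time. On our instance the resulting library has polynomial width.

An algorithm that proves its bound from these inequalities must cut off every binary point of larger weight, however it branches. It therefore needs $2^{n^{\Omega(1)}}$ cuts for any fixed factor. Taking $h=2$ shows that proving optimality can require $2^{n^{1/2-o(1)}}$ cuts. This holds even with minimum infeasible subsets and the strongest possible adjustments of dates.

## 4 Profile inequalities

Throughout this section $x\in[0,1]^N$ satisfies (2). Constants in $O(\cdot)$ are absolute unless a subscript is shown. The *load* of a set $J$ of jobs is
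$$\Lambda(J)=\sup\Big\{\sum_{j\in J}c_j(\mu)x_j:\ \mu\text{ has no atoms},\ \|\mu\|=1\Big\}.$$
Load is subadditive, and $\Lambda(J)\le x(J)$. If windows from different sets $J_1,J_2,\dots$ are disjoint, then $\Lambda(\bigcup_iJ_i)\le\max_i\Lambda(J_i)$, as one sees by restricting $\mu$ to the windows of each set.

It suffices to bound the load. The following lemma restates the two-phase, or local ratio, argument of [4, 6].

**Lemma 3** *For all $w\ge0$, we have $wx\le(\Lambda(N)+1)\,\mathrm{OPT}(w)$.*

**Proof.** List the pairs $(j,I)$, where $I$ is a placement of $j$ with integer ends, by nondecreasing right end. Two pairs *conflict* if their jobs coincide or their intervals intersect. In this order, let $v(j,I)$ be the positive part of $w_j$ minus the total value of the earlier conflicting pairs. Put $V_j=\sum_Iv(j,I)$ and $V=\sum_jV_j$.

Scan the pairs of positive value backwards, accepting each one that conflicts with no accepted pair. The weight of an accepted pair equals its value plus the values of the earlier conflicting pairs. Every positive value occurs in one of these sums, so $V\le\mathrm{OPT}(w)$.

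Let $\mu$ spread each $v(j,I)$ uniformly over the last time unit of $I$. An earlier interval that intersects $I$ has its last unit in $I$. Hence $w_j\le V_j+\mu(I)$ for integer placements, and by linear interpolation for all placements. Thus $wx\le V+\sum_jc_j(\mu)x_j\le V+\Lambda(N)V$. □

We need two consequences of (2). A placement *touches* a set if its closure meets that set.

**Lemma 4**

1. *Let $g\ge0$ be an integrable step function and let $\gamma>0$. Suppose that, for each $j\in J$, we have $g\ge\lambda_j\ge0$ on at least a fraction $\gamma$ of $W_j$. Then $\sum_{j\in J}\lambda_jp_jx_j\le(2/\gamma)\int g$.*
2. *Let $U$ be a closed interval, possibly a point, and let $A\ge1$. Suppose that each $j\in J$ has $p_j\ge|U|/A$ and that all its placements touch $U$. Then $x(J)\le30+5A$.*

**Proof.** Applying (2) to the components of a union of windows gives, for every set $S$ of jobs,
$$\sum_{j\in S}p_jx_j\le\Big|\bigcup_{j\in S}W_j\Big|. \tag{3}$$

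1\. Let $S=\{j\in J:\lambda_j\ge\lambda\}$. A minimal subfamily of its windows with the same union covers no point more than twice. The right side of (3) is therefore at most $(2/\gamma)\,|\{g\ge\lambda\}|$. Integrate over $\lambda>0$.

2\. Let $u=|U|$, and let $t$ be the midpoint of $U$. The jobs with $p_j<2u$ have their windows in one interval of length $5u$. By (3) they contribute at most $5A$.

Now let $p_j\ge2u$. A placement with midpoint at least $t$ contains $(t+u/2,\,t+p_j/2]$. A placement with midpoint below $t$ contains $(t-p_j/2,\,t-u/2]$. Divide the jobs into three classes according to which of these two kinds of placement they have. Let $i$ be a shortest job in a class. Then $|W_i|\le2p_i+u\le5p_i/2$. Every placement of every job in the class overlaps $W_i$ by at least $(p_i-u)/2\ge|W_i|/10$. By inequality (2) for $W_i$, the class contributes at most 10. □

Now let $Y$ be a set of at most $K$ points, and let $J$ be a set of jobs whose windows all meet $Y$. The intervals between consecutive points of $Y$ are called *cells*. For $j\in J$, let $y_j\le y_j'$ be the first and last points of $Y$ in $W_j$, and put
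$$\Delta_j=y_j'-y_j,\qquad\theta_j=\max\{y_j-r_j-p_j,\ d_j-p_j-y_j'\}.$$
Every placement of $j$ touches $[y_j-\theta_j^+,\,y_j'+\theta_j^+]$, and
$$|W_j|\le\Delta_j+2\theta_j+2p_j. \tag{4}$$
Call $j$ *anchored* if $\theta_j\le\Delta_j$ and the cells in $[y_j,y_j']$ that are shorter than $p_j$ have total length at least $\Delta_j/2$.

**Lemma 5**

1. *The jobs of $J$ that are not anchored have load $O(1)$.*
2. *The set $J_0$ of anchored jobs satisfies $x(J_0)=O(K\log(2K))$.*
3. *There is a set $Z$ of at most $8K^3$ points, determined by $Y$ and $K$, that meets every placement of every anchored job.*

**Proof.** 1. We begin with an observation. Take a finite family of disjoint intervals, called *boxes*. Consider the jobs $j$ for which the boxes $B\subseteq W_j$ with $|B|\ge p_j$ fill at least a fraction $\gamma$ of $W_j$. Such a box holds at least $|B|/(2p_j)$ disjoint placements, so $\mu(B)/|B|\ge c_j(\mu)/(2p_j)$. Apply Lemma 4(1) with $g=\mu(B)/|B|$ on each box $B$. It shows that these jobs have load at most $4/\gamma$.

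If $j$ is not anchored and $\theta_j\le\Delta_j$, then cells of length at least $p_j$ fill more than half of $[y_j,y_j']$. Hence $p_j\le\Delta_j$, and $|W_j|\le5\Delta_j$ by (4). The observation applies with the cells as boxes and $\gamma=1/10$.

The remaining jobs have $\theta_j>\Delta_j$. By symmetry it suffices to treat those with $\theta_j=d_j-p_j-y_j'$.

Suppose first that $\theta_j\ge3p_j$. Use as boxes the intervals $(y+2^i,y+2^{i+1}]$ within the time horizon, where $y\in Y$, $i\ge0$ and $(y,y+2^{i+1})\cap Y=\emptyset$. They are disjoint. With $\ell=d_j-y_j'$, we have $\ell\ge4p_j$ and $|W_j|\le3\ell$. The box with $y=y_j'$ and $\ell/4<2^i\le\ell/2$ shows that the observation applies with $\gamma=1/12$.

Suppose next that $\theta_j<3p_j$, and let $I_j$ be the latest placement of $j$. Fix a time $t$. All such jobs with $t\in I_j$ have the same $y_j'$, namely the last point $y$ of $Y$ before $t$. With $u=t-y$ they satisfy $\Delta_j<\theta_j<u<4p_j$. All their placements touch $[y-2u,\,y+u]$. Lemma 4(2) with $A=12$ gives $\sum_{j:\,t\in I_j}x_j\le90$. Since $c_j(\mu)\le\mu(I_j)$, these jobs have load at most 90.

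2\. For anchored jobs with $p_j\le\Delta_j$, take $g=1/|B|$ on each cell $B$. By (4), $g\ge1/p_j$ on at least a tenth of $W_j$. By Lemma 4(1) these jobs contribute at most $20K$. Jobs with $\Delta_j=0$ contribute $O(K)$, by Lemma 4(2) applied to each point of $Y$.

For a job with $0<\Delta_j<p_j$, let $B$ be a longest cell in $[y_j,y_j']$. Choose $i$ with $2^i|B|\le\Delta_j<2^{i+1}|B|$, so that $0\le i\le\log K$. All placements of $j$ touch the interval of radius $2^{i+2}|B|$ around the left end of $B$. By Lemma 4(2) with $A=8$, each pair $(B,i)$ contributes at most 70.

3\. For all $y<y'$ in $Y$, put into $Z$ the points $y+i(y'-y)/(2K)$ with $i$ an integer and $|i|\le5K$. Also put in $y$ and $y+1$ for each $y\in Y$. An anchored job with $\Delta_j>0$ has $p_j>\Delta_j/(2K)$, and its placements touch $[y_j-\Delta_j,\,y_j+2\Delta_j]$. Each of them therefore contains a point of the grid built for $y_j,y_j'$. If $\Delta_j=0$, every placement contains $y_j$ or $y_j+1$. □

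The anchored jobs are the ones that require new inequalities. Fix $\varepsilon$ such that $1/\varepsilon$ is an integer and $1/\varepsilon\ge10$. A sequence $z_1\le\dots\le z_T$ defines a measure in two steps.

1. For each $i<T$, spread unit mass uniformly on $(z_i,z_{i+1}]$, or put a unit atom at $z_i$ if the two points coincide. Let $f$ be the density of the non-atomic part.
2. For $\lambda>0$, extend every maximal interval of $\{f\ge\lambda\}$ at both ends by $\varepsilon$ times its length. Let $S_\lambda$ be the union of the extended intervals. Keep the atoms, and replace $f$ by $f^*=\int_0^\infty\mathbf 1_{S_\lambda}\,d\lambda$.

We call the resulting measure $\pi$ a *profile* with $T$ points, and we call (1) for $\pi$ a *profile inequality*. Note that $f^*\ge f$ and $\|\pi\|\le(1+2\varepsilon)T$. For $T\le1$ the profile is zero.

**Proposition 1** *Let $k\ge\varepsilon^{-2/\varepsilon}$ be an integer. Let $Z$ be a finite set that meets every placement of every job in $J$. Suppose that $x$ satisfies all profile inequalities with at most $12k\varepsilon^{-2-2/\varepsilon}$ points, all taken from $Z$. Then*
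$$\Lambda(J)\le(1+O(\varepsilon))\log_k(1+x(J))+O(1).$$

The proof is in the Appendix.

**Proof of the upper bound in Theorem 1.** Put $k=\lfloor(\log M)^{1-\varepsilon}\rfloor$ and $K=k^{1/\varepsilon}$. For large $n$ we have $k\ge\varepsilon^{-2/\varepsilon}$.

Partition the jobs as in an interval tree. Given $m\ge1$ jobs, sort them by due date. Let $Y$ consist of the due dates in positions $\lceil im/(K+1)\rceil$, $i=1,\dots,K$. The jobs whose windows meet $Y$ form a nonempty *group*. Every other window lies in a component of $\mathbb R\setminus Y$, and each component contains at most $m/(K+1)$ windows. Recurse in each component. This produces at most $n$ groups in at most $1+\log n/\log(K+1)$ rounds. Different groups of one round have disjoint windows.

For each group take the set $Z$ of Lemma 5. The master consists of (2) and, for each group, all profile inequalities with at most $T=12k\varepsilon^{-2-2/\varepsilon}$ points from its set $Z$. Its size is at most
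$$n^2+n(8K^3+1)^T=n^2+n\,2^{O_\varepsilon(k\log k)}.$$
Since $k\log k=o(\log M)$ and $n\le\sqrt{M/2}$, this is at most $M$ for large $n$.

Let $x$ belong to this master. By Lemma 5 and Proposition 1, for large $n$ each group has load at most
$$O(1)+(1+O(\varepsilon))\log_k\big(O(K\log(2K))\big)\le(1+O(\varepsilon))/\varepsilon.$$
The same bound holds for each round. There are at most $1+\varepsilon\log n/\log k$ rounds, so
$$\Lambda(N)\le(1+O(\varepsilon))\Big(\frac{\log n}{\log k}+\frac1\varepsilon\Big).$$
For large $n$ we have $\log k\ge(1-2\varepsilon)\log\log M$. Choose $\varepsilon$ small in terms of $\eta$ and apply Lemma 3. □

**Remark.** For $M=2n^2$ and fixed $\varepsilon$, the construction adds only $n^{1+o(1)}$ inequalities to (2). Its worst-case gap is asymptotically within a factor $1+O(\varepsilon)$ of the best that any polynomial size allows.

## 5 Further consequences

We first settle the strength of the relaxation used in [18, 19].

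**Proposition 2** *The worst-case gap and the worst-case binary gap of (2) are both $\Theta(\log n)$.*

**Proof.** Use the partition of Section 4 with $K=1$. By Lemma 5 and $\Lambda(J_0)\le x(J_0)$, each group has load $O(1)$. There are $O(\log n)$ rounds, so Lemma 3 gives the upper bound.

For the lower bound take $a=3$ and $s=2$ in Section 3. This gives at most $108^h$ jobs. We show that every $X(\sigma)$ satisfies (2).

The jobs of $X(\sigma)$ at or below an active node $v$ have total processing time at most $\frac13|v|(1+\frac16+\frac1{36}+\cdots)=\frac25|v|$. Consider the inequality for an interval $U$. A job of $v$ has a positive coefficient only if $U$ meets the first and last blocks of $v$. In that case $U$ contains two thirds of $v$. The maximal active nodes with this property are disjoint, so their total length is at most $\frac32|U|$. The left side is therefore at most $\frac35|U|$. By Lemma 1, the binary gap is at least $2h/9$. □

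Logic-based Benders decomposition is also used with the `cumulative` constraint [11]. There, job $j$ has a demand $b_j\in(0,1]$, and jobs may overlap as long as their total demand never exceeds 1. This includes identical parallel machines.

**Proposition 3** *For the `cumulative` constraint, large $n$ and $M\ge2n^2$, the best worst-case gap of a master of size $M$ is $\Theta(1+\log n/\log\log M)$.*

**Proof.** Unit demands give the lower bound. For the upper bound, replace $x_j$ by $b_jx_j$ in the inequalities of Section 4. They remain valid because they all have the form (1). For any $x$ in this master, the vector $(b_jx_j)$ has load at most some $\lambda=O(1+\log n/\log\log M)$, with $\lambda\ge1$. By Lemma 3, the jobs with $b_j>1/2$ contribute at most $2(\lambda+1)\mathrm{OPT}(w)$ to $wx$.

For the other jobs we use standard rounding with alteration (compare [17]). By linear programming duality, each $x_j$ can be distributed over the integer placements of $j$ so that the fractional demand never exceeds $\lambda$. Independently for each job, choose at most one placement, using these amounts divided by $4\lambda$ as probabilities. Keep a chosen job if the other chosen jobs have total demand at most $1/2$ in its first time unit. By Markov's inequality, a chosen job is kept with probability at least $1/2$.

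The kept jobs are feasible: at any time, apply the rule to a running kept job that started last. Hence the jobs with $b_j\le1/2$ contribute at most $8\lambda\,\mathrm{OPT}(w)$. □

**Remark.** A few additional continuous variables do not give a bounded gap. Eliminating $q$ variables from $M$ inequalities leaves at most $(M+1)^{q+1}$ inequalities, because an extreme ray of the projection cone is determined by its support, which has size at most $q+1$. By Theorem 1, a weight-independent formulation of polynomial size and bounded binary gap, in which all additional variables are continuous, needs $n^{\Omega(1)}$ of them.

## 6 Conclusions

We have determined the asymptotically best gap of a weight-independent master with one variable per job, from quadratic size up to size $2^{n^{o(1)}}$. Profile inequalities attain it, and imposing integrality does not improve the leading term. In the worst case, stronger propagation and smaller infeasible subsets cannot make up for the remaining gap with fewer than $2^{n^{\Omega(1)}}$ cuts of the kinds used in [18].

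Independence of the weights is essential to the lower bounds. The proof of Lemma 3 shows that a single inequality (1), built for the given $w$, already gives factor 2. Theorem 2 also does not cover very large families without triggers, such as the family of all inequalities (1). This suggests separating (1) within branch-and-check. We have not tested this computationally, and the constants in Section 4 were not chosen for practical use.

## Appendix

We prove Proposition 1. The plan is to cut a given measure into light pieces and to replace each piece by a profile.

All jobs below belong to $J$, so every placement $I$ meets $Z$. Let $I^Z\subseteq I$ be the smallest closed interval containing $I\cap Z$. Every component of $\mathbb R\setminus Z$ that meets $I$ has an endpoint in $I^Z$.

The first lemma uses a randomly shifted dyadic dissection, as in [3].

**Lemma 6** *Let $E>0$, and let $\mu$ be a measure whose atoms have mass at most $2E$. There is a random finite family of measures, each of mass at most $12E/\varepsilon^2$ and of total mass at most $\|\mu\|/(1-\varepsilon)$, with the following property. Each job $j$ is, with probability at least $1-2\varepsilon$, served by some member $\nu$. This means that every placement $I$ of $j$ satisfies*
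$$\nu|_I\ge\mu|_I\qquad\text{or}\qquad\nu(I^Z)\ge Ep_j/|W_j|.$$

**Proof.** Put $m=6E/\varepsilon^2$. Let $R\ge\max_jd_j/\varepsilon$ be a power of two, and choose $\tau$ uniformly in $(-R,0]$. Bisect $(\tau,\tau+2R]$ repeatedly, until all intervals have length at most 1 and mass at most $m$. This is possible because the atoms are lighter than $m$.

Process the resulting tree from the bottom up, marking some of its intervals. The *holes* of an interval $V$ are the maximal marked intervals strictly inside it. The *charge* of $V$ is the mass of $V$ outside its holes, plus $\varepsilon m$ for each hole. Mark $V$ if its charge exceeds $m$ or if it is the root.

Each child contributes at most $m$ to the charge of its parent, so all charges are at most $2m$. Let $S$ be the total charge of the marked intervals. At most $S/m$ marked intervals differ from the root, and each of these is a hole of exactly one marked interval. Hence $S\le\|\mu\|+\varepsilon S$.

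For a hole $H$, define a *substitute* as follows. Spread mass $\varepsilon m/2$ uniformly over the concentric interval of length $3|H|$. Then replace the mass in each component of $\mathbb R\setminus Z$ by an atom of that same mass at each finite endpoint of the component. The substitute has mass at most $\varepsilon m$. A placement $I$ of $j$ that meets $H$ overlaps the tripled interval by at least $\min\{p_j,|H|\}$. The substitute therefore gives $I^Z$ mass at least
$$\frac{\varepsilon m}{6}\min\{1,\ p_j/|H|\}. \tag{5}$$

For each marked $V$, let $\nu_V$ be the restriction of $\mu$ to $V$ minus its holes, plus the substitutes of these holes. Its mass is at most the charge of $V$. This proves both bounds on the masses.

Fix $j$, and consider the level of the tree whose intervals have length in $(|W_j|/(2\varepsilon),\,|W_j|/\varepsilon]$. With probability at least $1-2\varepsilon$, one interval $D$ of this level contains $W_j$. Let $V$ be the smallest marked interval containing $D$. Any hole $H$ of $V$ that meets $D$ lies inside $D$, so $|H|\le|W_j|/\varepsilon$. If a placement meets such a hole, then (5) is at least $Ep_j/|W_j|$. If it meets no hole, then $\nu_V\ge\mu$ on it. Thus $\nu_V$ serves $j$. □

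The second lemma rounds a measure at its quantiles, in the spirit of linear grouping [9].

**Lemma 7** *For every measure $\nu$ and every $q>0$ there is a profile $\pi$, with at most $\|\nu\|/q$ points from $Z$, such that the following hold for all jobs $j$ and all $c>0$.*

1. *If $\nu(I^Z)\ge c$ for all placements $I$ of $j$, then $q\,c_j(\pi)\ge c-2q$.*
2. *If $\nu(I)\ge c$ for all placements $I$ of $j$, and if $c\le\varepsilon q$ and $c|W_j|/p_j\ge q/\varepsilon^2$, then $q\,c_j(\pi)\ge(1-3\varepsilon)c$.*

**Proof.** For integers $1\le i\le\|\nu\|/q$, let $t_i=\min\{t:\nu((-\infty,t])\ge iq\}$. An interval that contains its right end and has mass at least $c$ contains at least $\lfloor c/q\rfloor$ of the $t_i$, counted with multiplicity. Let $z_i$ be the point of $Z$ nearest to $t_i$, with ties broken to the left. These points define $\pi$.

1\. The ends of $I^Z$ belong to $Z$, so $t_i\in I^Z$ implies $z_i\in I^Z$. Hence $I$ contains at least $\lfloor c/q\rfloor$ consecutive points $z_i$, and $\pi(I)\ge c/q-2$.

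2\. Put $\ell=(q/c+3)p_j$. The assumptions give
$$\ell\le(1+3\varepsilon)\,qp_j/c\le2\varepsilon^2|W_j|.$$
A half-open subinterval of $W_j$ of length $\lceil q/c\rceil p_j$ is a disjoint union of placements. It has mass at least $q$, and so contains some $t_i$. Moreover, $|z_i-t_i|<p_j$ whenever $t_i\in W_j$, because every placement meets $Z$. Hence every subinterval of $W_j$ of length $\ell$ contains some $z_i$.

Let $z$ and $z'$ be the first and last of these points in $W_j$. They lie within $\ell$ of the respective ends of $W_j$, and $f\ge1/\ell$ on $(z,z']$. Since $\varepsilon(z'-z)\ge\varepsilon|W_j|/2\ge\ell$, the extension step gives $f^*\ge1/\ell$ throughout $W_j$. Thus $q\,c_j(\pi)\ge qp_j/\ell\ge c/(1+3\varepsilon)\ge(1-3\varepsilon)c$. □

**Proof of Proposition 1.** Let $\mu$ have mass 1 and no atoms. Write
$$c_j=c_j(\mu),\qquad e_j=c_j|W_j|/p_j,\qquad\xi=1+x(J).$$
Jobs with $c_j<1/\xi$ contribute at most 1 to $\sum_jc_jx_j$, and we discard them. A window holds at least $|W_j|/(2p_j)$ disjoint placements, so the other jobs satisfy $1/\xi\le c_j\le e_j\le2$. Put $E_i=2k^{-i}$, and let $J_i$ consist of those with $E_i/k<e_j\le E_i$. Only the indices $0\le i\le\log_k\xi+1$ occur.

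We first enlarge $\mu$, so that little is lost in passing from $I$ to $I^Z$. For each component $B$ of $\mathbb R\setminus Z$ with $\mu(B)\ge E_i/k^2$, add an atom of mass $\min\{\mu(B),E_i\}$ at each finite endpoint of $B$. Call the result $\mu_i$. Its atoms have mass at most $2E_i$.

Consider a component of mass $\beta$. At most two indices satisfy $\beta<E_i\le k^2\beta$, and the values $E_i\le\beta$ sum to at most $2\beta$. So this component adds mass at most $8\beta$ over all $i$ together. Therefore
$$\sum_i\|\mu_i\|\le\log_k\xi+10. \tag{6}$$

Fix $i$, and consider the values $q=\varepsilon^{2t}E_i/k$ for $t=1,\dots,1/\varepsilon$. The intervals $(\varepsilon q,\,q/\varepsilon)$ are disjoint. For one of these values, the jobs with $c_j\in(\varepsilon q,\,q/\varepsilon)$ carry at most a fraction $\varepsilon$ of $\sum_{J_i}c_jx_j$. Fix this $q$ and set those jobs aside. We have $q\ge E_i/k^2$, and $e_j\ge q/\varepsilon^2$ for all $j\in J_i$.

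Every placement $I$ of a job $j\in J_i$ satisfies
$$\mu_i(I)\ge c_j,\qquad\mu_i(I^Z)\ge c_j-2q. \tag{7}$$
The first inequality is clear. For the second, note that $I\setminus I^Z$ lies in at most two components of $\mathbb R\setminus Z$, each with an endpoint in $I^Z$. If one of them has mass above $E_i$, its atom alone has mass $E_i\ge c_j$. Otherwise each of them is either fully compensated by its atom or has mass below $q$.

Apply Lemma 6 to $\mu_i$ with $E=E_i$. Fix an outcome in which the served jobs carry at least a fraction $1-2\varepsilon$ of the sum of $c_jx_j$ over the jobs of $J_i$ not set aside. Since $E_ip_j/|W_j|\ge c_j$, both inequalities in (7) hold for any measure $\nu$ that serves $j$.

Apply Lemma 7 to each measure $\nu$ of the family. The resulting profile $\pi_\nu$ has at most $12E_i/(\varepsilon^2q)\le12k\varepsilon^{-2-2/\varepsilon}$ points, so $x$ satisfies its inequality. Let $\nu$ serve a job $j\in J_i$ that was not set aside. Use Lemma 7(1) with $c=c_j-2q$ if $c_j\ge q/\varepsilon$, and Lemma 7(2) with $c=c_j$ if $c_j\le\varepsilon q$. In both cases
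$$q\,c_j(\pi_\nu)\ge(1-4\varepsilon)c_j.$$
Multiplying the profile inequalities by $q$ and adding them gives
$$(1-\varepsilon)(1-2\varepsilon)(1-4\varepsilon)\sum_{j\in J_i}c_jx_j\ \le\ \sum_\nu q\|\pi_\nu\|\ \le\ \frac{1+2\varepsilon}{1-\varepsilon}\,\|\mu_i\|.$$
Summing over $i$ and using (6), we obtain
$$\sum_{j\in J}c_jx_j\le1+(1+O(\varepsilon))(\log_k\xi+10).$$
Since $\mu$ was arbitrary, the proposition follows. □
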